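# The Round Complexity of Preference-Based Federated Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds are needed to reach a Pareto stationary point that respects a user's preference over the objective values. Askin et al. (2025) posed this federated problem and proposed FedCMOO-Pref for it, without a convergence guarantee. Consider $L$-smooth non-convex losses with initial value at most $\Delta$, and let $X=L\Delta/\varepsilon^2$ for a target gradient norm $\varepsilon$. Suppose that local and global gradients differ by at most $\zeta$, and Hessians by at most $\chi$. With at least $\log X$ objectives and a polynomial budget of local queries, we show that meeting the preference to tolerance $\varepsilon^2/L$ takes
$$\Theta\Big(1+X\min\big\{1,\ \zeta/\varepsilon,\ \sqrt{\chi/L}\big\}\Big)$$
rounds. The lower bound holds for all randomized algorithms with messages of any size. Without a preference, one round suffices when $\zeta\le\varepsilon/2$, and $O(1+X\chi/L)$ rounds always suffice. The number of objectives matters: when it is fixed and $\zeta\le\varepsilon/(48\log_2X)$, a constant number of rounds meets the preference.

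## 1 INTRODUCTION

Federated multi-objective optimization (FMOO) trains one model $x\in\mathbb R^d$ on $M$ objectives whose data is spread over $N$ clients:
$$F_k(x)=\frac1N\sum_{i=1}^N f_{i,k}(x),\qquad k\in[M].$$
Most guarantees concern Pareto stationarity, a weak requirement that is met by a stationary point of any one objective. Users usually want a particular trade-off. Askin et al. (2025) therefore ask for a Pareto stationary model with
$$r_1F_1(x)=\dots=r_MF_M(x) \tag{1}$$
for given $r_k>0$. They prove convergence for their preference-free method FedCMOO and evaluate FedCMOO-Pref experimentally, remarking that federation makes (1) harder to satisfy.

We quantify this difficulty. In single-objective federated learning, local training replaces communication when the clients are similar. If all gradients agree to within $\varepsilon/2$, one client can solve the problem alone. A preference, however, constrains loss *values*, and small differences in gradients accumulate into differences in values along the training path. These differences decide which objective must be improved next, so they can redirect the whole trajectory.

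**Contributions.** Sections 2 and 3 cover earlier work and the model. Our results are the following.

- We construct nearly identical clients on which every algorithm needs polynomially many rounds to meet a preference (Section 4 and Theorem 1).
- We give a matching algorithm (Theorem 2). Under Hessian similarity, a preference raises the number of rounds from $O(1+\chi\Delta/\varepsilon^2)$ to $\Theta(1+\sqrt{L\chi}\,\Delta/\varepsilon^2)$.
- We show how $M$ enters. A budget of $Q$ queries saves at most a factor $Q^{O(1/M)}$ in rounds, and savings of this form are attainable (Section 6). Thus, even if the cost of a round is independent of $M$, as in FedCMOO, the optimal number of rounds is not.

## 2 RELATED WORK

**Federated MOO.** Yang et al. (2023) and Askin et al. (2025) prove convergence to Pareto stationarity. Later methods use in-client weights (Nourzad et al., 2025), variance reduction (Zhao et al., 2026) and weights computed from loss values (Dehghanpour et al., 2026). These are upper bounds, and they do not guarantee (1).

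**Preference-based MOO.** Condition (1) comes from Mahapatra and Rajan (2020) and is closely related to Chebyshev scalarization (Lin et al., 2024). Khanduri et al. (2023) show that FedAvg can fail on compositional objectives and repair it by sharing inner function values. Our matching algorithm combines such sharing with the gradient correction of Shamir et al. (2014) and classical minimax steps (Madsen, 1975; Drusvyatskiy and Paquette, 2019).

**Lower bounds.** The closest result we know is for one objective. Patel et al. (2022) show that zero-respecting algorithms need $\Omega(\min\{\zeta^2,\chi\Delta\}/\varepsilon^2)$ rounds. With exact gradients and enough local steps, $O(1+\chi\Delta/\varepsilon^2)$ rounds suffice (Murata and Suzuki, 2021; Patel et al., 2022). Hence no single-objective instance can give our bound for similar clients.

We borrow hidden chains and bounded reparametrization from Woodworth and Srebro (2016) and Carmon et al. (2020), alternation between clients from Arjevani and Shamir (2015), and the idea of a smooth progress indicator from Arjevani et al. (2023). The new ingredient is a chain that every client holds in full, whose links are locked by passwords stored in loss values.

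## 3 PRELIMINARIES

**Notations.** We absorb each $r_k$ into $f_{i,k}$, so that (1) asks for equal losses. We write $F=(F_1,\dots,F_M)$, $\nabla F$ for its $d\times M$ Jacobian, $\mathcal W$ for the probability simplex, and $\Phi=\max_kF_k$. Norms are Euclidean unless indicated. The letters $c,C$ denote positive absolute constants.

**Aligned solutions.** A point $x$ is *$(\varepsilon,\delta)$-aligned* for $F$ if some $w\in\mathcal W$ satisfies
$$\|\nabla F(x)w\|\le\varepsilon,\qquad \Phi(x)-w^\top F(x)\le\delta. \tag{2}$$
We call the second quantity the *gap*. These are the approximate optimality conditions for minimizing $\Phi$. They can be met even when (1) is infeasible.

An $\varepsilon$-Pareto stationary point that satisfies (1) to within $\delta$ is aligned. Our lower bound therefore also applies to the problem of Askin et al. (2025). Our upper bounds are for (2).

**Federated algorithms.** An algorithm runs for $R\ge1$ rounds on $N\ge2$ clients. In a round, each client makes up to $\tau$ adaptive queries. A query at $x$ by client $i$ returns $f_{i,k}(x)$ and $\nabla f_{i,k}(x)$ exactly, for all $k$. After the round, all queries and answers become public. Queries and the final output may depend arbitrarily on the available information and on shared randomness. We write $Q=N\tau R$.

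One round of FedCMOO or FedCMOO-Pref takes $O(1)$ rounds in this model.

## 4 PROPOSED HARD INSTANCE

The instance has $T$ stages, and stage $t$ is finished by moving along a hidden direction $v_t$. This direction shows up in the gradients only when a variable $z$ is near a password $s_t$. The preference forces $z$ towards the current password, but only half of the clients can read it. The stages are long, so the password changes slowly and the clients' gradients stay close.

**Parameters.** Fix integers $n\le M/2$, $T$ and $D$, and reals $q\ge1$ and $K\ge C_0q$. For $t\in[T]$, draw independently

- $v_t$ uniformly from the unit sphere of $\mathbb R^D$;
- $s_t$ uniformly from the cube $Z=[-q/\sqrt n,\ q/\sqrt n]^n$.

The model is $x=(z,y_1,\dots,y_T)\in\mathbb R^n\times(\mathbb R^D)^T$. The absolute constants $C_0$ (large) and $\gamma\in(0,1]$ (small) are fixed in the proof of Lemma 3.

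**Scalar functions.**

- $\beta:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$.
- $\psi\ge0$ is a fixed smooth, compactly supported function with $\psi(u)=3-u$ on $[-2,2]$.
- $W$ satisfies $W(0)=0$. Its derivative is $0$ on $[-1,1]\cup[K,\infty)$, is $-1$ on $(-\infty,-2]\cup[2,K-1]$, and is linear in between.
- $H_a(u)$ equals $u^2/2$ for $0\le u\le a$ and $au-a^2/2$ for $u\ge a$.

For a closed convex set $S$, the function $H_a(\operatorname{dist}(\cdot,S))$ is the Moreau envelope of $a\operatorname{dist}(\cdot,S)$. It is therefore convex, $1$-smooth and $a$-Lipschitz. We call it a *wall*.

**Progress.** Let $\rho(y)=\beta(\|y\|)y$ and $\Lambda=3+4\|\beta'\|_\infty$. Then $\|\rho\|\le4$, and $\rho$ is $(\Lambda-2)$-Lipschitz. Define
$$u_t=K\langle v_t,\rho(y_t/K)\rangle,\qquad \varphi_t=\tfrac\pi2\,\beta(6u_t/K),\qquad p_t=\sin^2\varphi_t\prod_{j<t}\cos^2\varphi_j .$$
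The $p_t$ are nonnegative and sum to at most one. They form a smooth indicator of the first unfinished stage.

**Losses.** Put
$$\Gamma=\sum_t p_t\,\beta(\|z-s_t\|)\,\psi(u_t),$$
$$E=H_{\sqrt n}(\operatorname{dist}(z,Z))+\sum_t\Big[H_\Lambda\big((\|y_t\|-K)_+\big)+W(u_t)\Big]+\gamma\Gamma .$$
Let $\nu_i\le3$ be $N$ divided by the number of clients whose index has the parity of $i$. There are $2n$ objectives, indexed by $\pm j$ for $j\in[n]$:
$$f_{i,\pm j}=E\pm\sqrt n\Big(z-\nu_i\sum_{t\equiv i\ (\mathrm{mod}\ 2)}p_ts_t\Big)_j. \tag{3}$$
Their averages over the clients are
$$F_{\pm j}=E\pm\sqrt n\,(z-\bar s)_j,\qquad \bar s=\sum_tp_ts_t\in Z.$$
If $M>2n$, we repeat objectives. This does not change the set of aligned points.

## 5 THEORETICAL ANALYSIS

**Assumptions.** The following hold for all $i$ and $k$, with $\zeta,\chi\in(0,\infty]$.

**Assumption 1** (Smoothness). $f_{i,k}$ is nonnegative and $L$-smooth, and $\Phi(0)\le\Delta$.

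**Assumption 2** (Gradient similarity). $f_{i,k}-F_k$ is $\zeta$-Lipschitz.

**Assumption 3** (Hessian similarity). $f_{i,k}-F_k$ is $\chi$-smooth.

For $\varepsilon,\delta>0$, define
$$\bar\delta=\max\{\delta,\varepsilon^2/L\},\qquad \vartheta=\min\Big\{1,\ \frac\zeta\varepsilon,\ \frac{\sqrt{\chi\bar\delta}}{\varepsilon}\Big\}.$$
We assume $\bar\delta\le\Delta$ throughout.

**Theorem 1** (Lower bound). *Let $n$ be an integer with $1\le n\le\min\{M/2,\ c\Delta/\bar\delta\}$. For every randomized algorithm with*
$$R\le\frac{c\,\vartheta\Delta}{\bar\delta\,Q^{1/n}}, \tag{4}$$
*there is an instance satisfying Assumptions 1–3 on which its output is $(\varepsilon,\delta)$-aligned with probability at most $1/4$. The instance has gradients bounded by $C\sqrt{L\Delta}$, and it has a Pareto optimal point that satisfies (1) exactly.*

**Proof.** See Appendix A.2.

The instance meets the smoothness, heterogeneity and bounded-gradient assumptions of Askin et al. (2025), with no gradient noise. Once $n\ge\log Q$, the factor $Q^{1/n}$ is at most $e$.

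The next algorithm attains the bound. Let $h=\varepsilon/(50L)$ and $r=\bar\delta/(400\vartheta\varepsilon)$. For a vector of losses $G$, a *step of radius $h$* moves $x$ to $x+s$, where $s$ minimizes $\max_k\{G_k(x)+\langle\nabla G_k(x),s\rangle\}$ over $\|s\|\le h$.

> **Algorithm 1: Value-corrected local descent** (for $\vartheta\le1/16$). Start at $\bar x=0$ and repeat:
>
> 1. All clients query $\bar x$. Let $e=F-f_1$, where $f_1$ is the loss vector of client 1.
> 2. Client 1 forms $\hat F(x)=f_1(x)+e(\bar x)$. If $\vartheta\ne\zeta/\varepsilon$, it also adds $\nabla e(\bar x)^\top(x-\bar x)$.
> 3. From $\bar x$, client 1 takes up to $\lfloor r/h\rfloor$ steps of radius $h$ on $\hat F$. If an iterate is $(\varepsilon/4,\bar\delta/200)$-aligned for $\hat F$, return it. Otherwise let $\bar x$ be the last iterate.

When $\vartheta=\zeta/\varepsilon$, each client exchanges only $O(d+M)$ numbers per round of Algorithm 1.

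**Theorem 2** (Upper bound). *Suppose that Assumptions 1–3 hold, and that $\vartheta\le1/16$ or $\delta\le\varepsilon^2/L$. For every $M$, a deterministic algorithm with $\tau=O(L\Delta/\varepsilon^2)$ finds an $(\varepsilon,\delta)$-aligned point in*
$$O\big(1+\vartheta\Delta/\bar\delta+\log(\bar\delta/\delta)\big)$$
*rounds.*

**Proof.** See Appendix A.2.

**Corollary 1** (Optimal number of rounds). *Fix $a\ge2$. Let $\delta=\varepsilon^2/L$, and let $X=L\Delta/\varepsilon^2$ be sufficiently large. If $M\ge\log X$, $\tau\ge CX$ and $N\tau\le X^a$, then the optimal number of rounds for success probability $1/2$ is*
$$\Theta_a\Big(1+X\min\big\{1,\ \zeta/\varepsilon,\ \sqrt{\chi/L}\big\}\Big).$$

**Proof.** The upper bound is Theorem 2. For the lower bound we may assume $R\le X$. Apply Theorem 1 with $n=\lfloor\frac12\log X\rfloor$, for which $Q^{1/n}\le e^{3(a+1)}$. ∎

For example, take $\chi=\infty$ and $\zeta=\varepsilon/100$. One client finds a Pareto stationary point without any help. Meeting a preference takes $\Theta(L\Delta/\varepsilon^2)$ rounds, the same order as communicating after every step.

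## 6 PREFERENCES OVER FEW OBJECTIVES

With few objectives the passwords are short, and a client can try them all. We show that a similar search works on every instance, so a factor of the form $Q^{\Theta(1/M)}$ must appear in (4).

Client 1 guesses the unknown offset $e(x)=F(x)-f_1(x)$ at successively finer scales. The recursion resembles iterated use of the variational principle of Ekeland (1974), and the trapping method of Bubeck and Mikulincer (2020). For $\theta\in\mathbb R^M$, let $\Phi_\theta=\max_k(f_{1,k}+\theta_k)$. Set
$$a_j=\frac\varepsilon4-6j\zeta,\qquad b_j=\frac{2^j\delta}4,\qquad G_j=\frac{a_jb_j}{2\zeta}.$$

> **Algorithm 2: $\mathrm{Search}_j(x,\theta)$.** This local procedure returns a point $x'$ and a list of points. Its *gain* is $\Phi_\theta(x)-\Phi_\theta(x')$.
>
> - **Level $0$.** Take steps of radius $\varepsilon/(2L)$ on $f_1+\theta$ until the iterate $x'$ is $(\varepsilon/2,\delta/2)$-aligned for $f_1+\theta$. Return $x'$ and the list $\{x'\}$.
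> - **Level $j+1$.** A *pass* calls $\mathrm{Search}_j$ from the current point for each $\theta'\in\theta+\{\pm b_j/2,\pm3b_j/2\}^M$. As soon as a call gains more than $G_j$, move to its output and begin a new pass. If no call does, return the current point and the union of the lists from this pass.

**Theorem 3** (Trading queries for rounds). *Suppose that Assumptions 1 and 2 hold and that $\delta\ge\varepsilon^2/L$. Let $J$ be an integer with $1\le J\le\varepsilon/(48\zeta)$ and $2^J\le\zeta\Delta/(\varepsilon\delta)$. Then a deterministic algorithm finds an $(\varepsilon,\delta)$-aligned point with*
$$R=O\Big(\frac{\zeta\Delta}{\varepsilon\delta\,2^J}\Big),\qquad \tau=O\Big(2^{(2M+4)J}\,\frac{L\Delta}{\varepsilon^2}\Big).$$

**Proof.** See Appendix A.2.

Suppose that $\zeta\le\varepsilon/(48\log_2(\Delta/\delta))$ and $\Delta\ge2\delta$. We may then take $J=\lfloor\log_2(\zeta\Delta/(\varepsilon\delta))\rfloor$, or use Theorem 2 if this is less than one. So for every fixed $M$, a constant number of rounds and polynomially many queries suffice.

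For instance, let $\delta=\varepsilon^2/L$, $\chi=\infty$ and $\zeta=\varepsilon X^{-0.01}$. With polynomial local work, the optimal number of rounds is $O(1)$ for fixed $M$ and $\Theta(X^{0.99})$ for $M\ge\log X$.

## 7 CONCLUDING REMARKS

With logarithmically many objectives, a preference can require polynomially many rounds among clients so similar that Pareto stationarity needs no cooperation. Corollary 1 gives the best rate that any improvement of FedCMOO-Pref can reach with polynomial local work.

Our upper bounds use exact gradients and similarity bounds for each client, and we do not determine the additional cost of noise. Theorems 1 and 3 agree on the exponent of the query budget only up to a constant factor. For fixed $M$, the range $\varepsilon/\log X\lesssim\zeta\lesssim\varepsilon$ remains open.

## A PROOFS

### A.1 Intermediate Lemmas

Lemmas 1–4 concern the instance of Section 4. Their constants $C$ do not depend on $\gamma$ or $C_0$.

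**Lemma 1** (Mixing). *For fixed $\xi\in[-1,1]^T$, the function $\sum_t\xi_tp_t$ is $(C/K)$-Lipschitz and $(C/K^2)$-smooth. The function $\Gamma$ is bounded by $C$, $C$-Lipschitz and $C$-smooth.*

**Lemma 2** (Regularity).

1. *Each $f_{i,k}$ is $C$-smooth and $C\sqrt{T+n}$-Lipschitz.*
2. *Each $f_{i,k}-F_k$ is $(Cq/K)$-Lipschitz and $(Cq/K^2)$-smooth.*
3. *We have $f_{i,k}\ge-C(TK+n)$ and $F_k(0)\le Cq$.*
4. *The point $(0,Kv_1,\dots,Kv_T)$ is Pareto optimal and has equal losses.*

**Lemma 3** (Alignment finishes every stage). *Let $\varepsilon_0=\gamma/13$. Every $(\varepsilon_0,1)$-aligned point has $u_t>2K/3$ for all $t$.*

**Lemma 4** (One stage per round). *Let $T=R+1$, $q=9(8Q)^{1/n}$ and $D=\lceil32K^2\log(16T(Q+1))\rceil$. With probability at least $3/4$, the output of any $R$-round algorithm has $|u_T|<1$.*

The next two lemmas hold for any vector $G$ of $L$-smooth functions.

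**Lemma 5** (Descent). *If $x$ is not $(a,b)$-aligned for $G$ and $h\le\min\{a/L,b/a\}$, then a step of radius $h$ lowers $\max_kG_k$ by at least $ah/2$.*

**Lemma 6** (Polishing). *If $x$ is $(a,b)$-aligned for $G$, then an $(a+\frac52\sqrt{Lb},\ b/4)$-aligned point can be computed from $G(x)$ and $\nabla G(x)$.*

### A.2 Proofs of Main Statements

**Proof of Theorem 1.** Choose $T,q,D$ as in Lemma 4, and set
$$K=C_2q/\vartheta,\qquad A=C_1\bar\delta,\qquad \ell=\varepsilon_0A/\varepsilon .$$
Here $C_1=\max\{1,C/\varepsilon_0^2\}$ and $C_2=\max\{C_0,C/\varepsilon_0\}$, with $C$ from Lemma 2. Give client $i$ the losses
$$x\mapsto A\big[f_{i,k}(x/\ell)+C(TK+n)\big].$$
Lemma 2 shows the following.

- The losses are nonnegative, with smoothness at most $CA/\ell^2\le\varepsilon^2/\bar\delta\le L$.
- Their differences from the global losses have Lipschitz constant at most $Cq\varepsilon/(\varepsilon_0K)\le\vartheta\varepsilon\le\zeta$.
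- These differences have smoothness at most $(\varepsilon^2/\bar\delta)\,q/K^2\le\vartheta^2\varepsilon^2/\bar\delta\le\chi$.
- The initial global losses are $O(\bar\delta(TK+n))$. Since $TK=O(RQ^{1/n}/\vartheta)$, they are at most $\Delta$ when $c$ is small enough.
- The gradients have norm $O(\varepsilon\sqrt{T+n})=O(\sqrt{L\Delta})$, and some Pareto optimal point has equal losses.

If $x$ is $(\varepsilon,\delta)$-aligned for these losses, then $x/\ell$ is $(\varepsilon_0,1)$-aligned for (3). By Lemmas 3 and 4, the output has this property with probability at most $1/4$ over the instance and the algorithm's randomness. Averaging gives a fixed instance with the same bound. ∎

**Proof of Theorem 2.** We first find an $(\varepsilon/2,\bar\delta/100)$-aligned point. Lemma 5 applies with $(a,b)=(\varepsilon/4,\bar\delta/200)$ and $h=\varepsilon/(50L)$, and gives a decrease of $\varepsilon h/8$ per step.

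If $\vartheta>1/16$, then $\bar\delta=\varepsilon^2/L$ by hypothesis. Taking one step on $F$ per round succeeds in $O(L\Delta/\varepsilon^2)=O(\vartheta\Delta/\bar\delta)$ rounds.

Otherwise, run Algorithm 1. We have $\hat F(\bar x)=F(\bar x)$. On the ball of radius $r$ around $\bar x$,
$$\|\nabla\hat F_k-\nabla F_k\|\le\varepsilon/16,\qquad |\hat F_k-F_k|\le\bar\delta/400. \tag{5}$$
Indeed, if $\zeta=\vartheta\varepsilon$, these errors are at most $\zeta$ and $\zeta r$. Otherwise $\chi=\vartheta^2\varepsilon^2/\bar\delta$, and they are at most $\chi r$ and $\chi r^2/2$. By (5), a returned point is $(\varepsilon/2,\bar\delta/100)$-aligned for $F$.

After $j$ local steps, $\max_k\hat F_k$ has fallen by at least $j\varepsilon h/8$. By the gradient bound in (5), the value error is at most $j\varepsilon h/16$. Hence $\Phi$ has fallen by at least $j\varepsilon h/16$. Since $\Phi\ge0$, there are at most $800L\Delta/\varepsilon^2$ steps in total.

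Because $r\ge2h$, each iteration of Algorithm 1 that does not return lowers $\Phi$ by at least $\varepsilon r/32=\Omega(\bar\delta/\vartheta)$. An iteration takes two rounds, so there are $O(1+\vartheta\Delta/\bar\delta)$ rounds.

If $\delta\ge\varepsilon^2/L$, we are done. Otherwise apply Lemma 6 to $F$ once per round, starting from $b=\varepsilon^2/(100L)$. After $O(1+\log(\bar\delta/\delta))$ rounds the gap is at most $\delta$. The gradient tolerance has grown by at most $5\sqrt{Lb}=\varepsilon/2$. ∎

**Proof of Theorem 3.** For $j\le J$ we have $a_j\in[\varepsilon/8,\varepsilon/4]$, and $\delta\le G_0\le\dots\le G_J\le\Delta$. Also $\|e(x)-e(x')\|_\infty\le\zeta\|x-x'\|$.

Put $\alpha_j=8\cdot4^{(M+2)j}L/\varepsilon^2$. We prove by induction that $\mathrm{Search}_j(x,\theta)$ terminates, and that its output $x'$ and gain $g$ satisfy:

- (i) $g\ge a_j\|x'-x\|$;
- (ii) if $\|e(x')-\theta\|_\infty\le b_j$, then the list contains an $(\varepsilon,\delta)$-aligned point for $F$;
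- (iii) the call makes at most $\alpha_j(G_j+g)$ queries.

*Level $0$.* By Lemma 5, each step gains at least $\varepsilon^2/(8L)$ and has length at most $\varepsilon/(2L)$. Since $\Phi_\theta$ is bounded below and $\alpha_0G_0\ge1$, this gives termination, (i) and (iii). For (ii), passing from $f_1+\theta$ to $F$ adds at most $\zeta\le\varepsilon/2$ to the gradient norm and $2b_0=\delta/2$ to the gap.

*Level $j+1$.* Consider an accepted call, with gain $g'>G_j$. Since $|\Phi_\theta-\Phi_{\theta'}|\le3b_j/2$, the move lowers $\Phi_\theta$ by at least
$$g'-3b_j\ \ge\ \Big(1-\frac{6\zeta}{a_j}\Big)g'\ =\ \frac{a_{j+1}}{a_j}\,g'\ \ge\ \frac{g'}2 .$$
This proves termination. Property (i) follows from (i) at level $j$ and the triangle inequality.

For (ii), some $\theta'$ in the last pass is within $b_j/2$ of $e(x')$ in $\ell_\infty$. That call gains at most $G_j$, so it moves by at most $G_j/a_j=b_j/(2\zeta)$. At its output, $e$ is therefore within $b_j$ of $\theta'$, and (ii) at level $j$ applies.

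For (iii), let $S\le2g$ be the sum of the gains of the accepted calls. There are at most $1+S/G_j$ passes. Each has at most $4^M$ rejected calls, which cost at most $2\alpha_jG_j$ apiece. The accepted calls cost at most $2\alpha_jS$ together. The total is at most
$$(2\cdot4^M+2)\,\alpha_j(G_j+S)\le\alpha_{j+1}(G_{j+1}+g).$$

*The federated algorithm.* Start at $x=0$. One round computes $\theta=e(x)$. In the next, client 1 runs $\mathrm{Search}_J(x,\theta)$. By (i),
$$\Phi(x')\le\Phi(x)-g+\zeta g/a_J\le\Phi(x)-g/2 .$$
Thus $g\le2\Delta$, and the call makes at most $3\alpha_J\Delta$ queries.

If $g>G_J$, repeat from $x'$. This happens at most $2\Delta/G_J=O(\zeta\Delta/(\varepsilon\delta2^J))$ times.

If $g\le G_J$, then $\|e(x')-\theta\|_\infty\le b_J/2$, so the list contains an aligned point by (ii). Every listed point was queried during the call, so the list has at most $3\alpha_J\Delta$ points. In one further round all clients query the list, and the server selects an aligned point. ∎

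### A.3 Proofs of Intermediate Lemmas

**Proof of Lemma 1.** Write $m=\sum_t\xi_tp_t$ and $\sigma_t=\sin^2\varphi_t$. Define $m_{T+1}=0$ and $m_t=\sigma_t\xi_t+(1-\sigma_t)m_{t+1}$. Then $|m_t|\le1$, and $m=m_1$ is multilinear in $\sigma$. For $l<t$,
$$\frac{\partial m}{\partial\sigma_t}=(\xi_t-m_{t+1})\prod_{j<t}\cos^2\varphi_j,\qquad \frac{\partial^2m}{\partial\sigma_l\partial\sigma_t}=-(\xi_t-m_{t+1})\prod_{j<t,\ j\ne l}\cos^2\varphi_j .$$
The derivative of $\sin^2$ is $2\sin\cos$, and its second derivative is bounded by $2$. Hence
$$\Big|\frac{\partial m}{\partial\varphi_t}\Big|\le4\sqrt{p_t},\qquad \Big|\frac{\partial^2m}{\partial\varphi_t^2}\Big|\le4,\qquad \Big|\frac{\partial^2m}{\partial\varphi_l\partial\varphi_t}\Big|\le8\sqrt{p_lp_t}.$$
Since $\sum_tp_t\le1$, the gradient in $\varphi$ has norm at most $4$, and the Hessian has operator norm at most $12$.

Each $\varphi_t$ depends only on the block $y_t$, with gradient $O(1/K)$ and Hessian $O(1/K^2)$ in operator norm. The chain rule gives the first claim.

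Now write $\Gamma=\sum_tp_t\omega_t$, where $\omega_t=\beta(\|z-s_t\|)\psi(u_t)$ has value, gradient and Hessian bounded by $C$. With primes denoting derivatives along a unit direction,
$$\Gamma'=\sum_t(p_t'\omega_t+p_t\omega_t'),\qquad \Gamma''=\sum_t(p_t''\omega_t+2p_t'\omega_t'+p_t\omega_t'').$$
At a given point, apply the first claim with $\xi$ proportional to the fixed vector $(\omega_t)_t$ or $(\omega_t')_t$. This bounds the sums containing $p_t'$ or $p_t''$. The other sums, and $\Gamma$ itself, are bounded because $\sum_tp_t\le1$. ∎

**Proof of Lemma 2.** The bracketed terms of $E$ act on separate blocks, and each is $C$-smooth and $C$-Lipschitz. The wall in $z$ and the term $\sqrt nz_j$ are $1$-smooth and $\sqrt n$-Lipschitz. Lemma 1 covers the remaining terms, since $\sqrt n\,|s_{t,j}|\le q\le K$. This proves claim 1.

The difference $f_{i,k}-F_k$ has the form $\sum_t\xi_tp_t$ with $|\xi_t|\le2q$. Lemma 1 gives claim 2.

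For claim 3, we have $W\ge-K$, $\Gamma\ge0$ and
$$H_{\sqrt n}(\operatorname{dist}(z,Z))-\sqrt n\,|z_j|\ge-n/2-q .$$
Hence $f_{i,k}\ge-TK-n/2-4q$. At the origin, $F_k\le3\gamma+q$.

At the point of claim 4, all $p_t$ and all walls vanish, and each $W(u_t)$ is minimal. All losses therefore equal $\min E$. Since $E$ is the average of the $2n$ objectives, no point dominates this one. ∎

**Proof of Lemma 3.** Let $w$ certify alignment at $x$. Put $g=\sqrt n(z-\bar s)$ and $\lambda_j=w_{+j}-w_{-j}$. Then $\|\lambda\|_1\le1$ and $w^\top F=E+\langle\lambda,g\rangle$. Since $\Phi=E+\|g\|_\infty$, the gap condition reads
$$\langle\lambda,g\rangle\ge\|g\|_\infty-1 .$$
By Lemma 1, we can fix $\gamma\le1/2$ and $C_0\ge\max\{\Lambda,6\}$ so that
$$\gamma\|\nabla\Gamma\|\le\tfrac1{48},\qquad \|\nabla_y\langle\lambda,g\rangle\|\le\tfrac1{48}, \tag{6}$$
where $y=(y_1,\dots,y_T)$. In particular, $\varepsilon_0<1/24$. By convexity, a wall has nonpositive derivative in the direction of any point where it vanishes.

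*Step 1: $z$ is near $\bar s$.* Suppose that $\|g\|_\infty\ge2$. Differentiate $w^\top F$ in the variable $z$ along $\bar s-z$, a vector of norm at most $\|g\|_\infty$. The wall contributes at most $0$, because $\bar s\in Z$. The term $\langle\lambda,g\rangle$ contributes $-\langle\lambda,g\rangle\le-\|g\|_\infty/2$. By (6), the gradient of $w^\top F$ has norm at least $\frac12-\frac1{48}>\varepsilon_0$, a contradiction. Thus
$$\|z-\bar s\|\le\|g\|_\infty<2 .$$

*Step 2: the blocks are bounded.* If $\|y_t\|\ge3K$, the wall in block $t$ has a gradient of norm $\Lambda$. The other terms contribute at most $\Lambda-2+\frac1{24}$ to this block, again a contradiction. Hence $\|y_t\|<3K$, and $u_t=\langle v_t,y_t\rangle$ near $x$.

*Step 3: no stage is partly finished.* Suppose that $u_t\le2K/3$, and let $h_t=Kv_t-y_t$. This direction has norm at most $4K$. It raises $u_t$ at a rate of at least $K/3$, and the wall has nonpositive derivative along it.

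If also $|u_t|\ge2$, then $W'(u_t)=-1$. By (6), the derivative of $w^\top F$ along $h_t$ is at most $-K/3+4K/24=-K/6$. The gradient then has norm at least $1/24$, a contradiction. So each $u_t$ lies in $(-2,2)$ or exceeds $2K/3$.

*Step 4: no stage is unstarted.* Suppose that $t$ is the first index with $|u_t|<2$. By Step 3, $p_t=1$ and all other $p_j$ vanish near $x$. So $\bar s=s_t$ there, and $g$ does not depend on $y$. By Step 1, $\Gamma=3-u_t$ near $x$.

Since $W'\le0$, the derivative of $w^\top F$ along $h_t$ is at most $-\gamma K/3$. The gradient has norm at least $\gamma/12>\varepsilon_0$, a contradiction. ∎

**Proof of Lemma 4.** Fix the algorithm's randomness. For an integer $0\le l<T$ with $l\equiv i\pmod2$, define $f_i^{[l]}$ from (3) by replacing $u_t$ with $0$ for all $t>l$ and deleting term $l+1$ of $\Gamma$.

This makes $p_t=0$ for $t\ge l+2$. The password $s_{l+1}$ is absent from the sum in (3), because $l+1\not\equiv i$. Hence $f_i^{[l]}$ depends only on $(v_t,s_t)_{t\le l}$. Moreover, $f_i=f_i^{[l]}$ in a neighborhood of any point satisfying
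$$|u_t|<1\ \text{ for all }t>l,\qquad \|z-s_{l+1}\|>4. \tag{7}$$

Consider a simulated run. In round $m$, it answers client $i$ using $f_i^{[l]}$, where $l\in\{m-1,m\}$ has the parity of $i$. By induction, the transcript of the first $m-1$ rounds depends only on $(v_t,s_t)_{t\le m-1}$. The queries of client $i$ in round $m$ therefore depend only on $(v_t,s_t)_{t\le l}$. They are independent of $s_{l+1}$ and of all $v_t$ with $t>l$. Likewise, the simulated output is independent of $v_T$.

For a point independent of $v_t$, the spherical cap bound and $\|\rho\|\le4$ give
$$\Pr(|u_t|\ge1)\le2e^{-D/(32K^2)}\le\frac1{8T(Q+1)} .$$
The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. For a point independent of $s_{l+1}$, it follows that
$$\Pr(\|z-s_{l+1}\|\le4)\le\Big(\frac{2\sqrt{2\pi e}}{q}\Big)^n\le\Big(\frac9q\Big)^n=\frac1{8Q}.$$

By a union bound, with probability at least $3/4$ all simulated queries satisfy (7) and the simulated output has $|u_T|<1$. On this event every simulated answer is the true answer, so the simulated and true runs coincide. ∎

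**Proof of Lemma 5.** By the minimax theorem,
$$\min_{\|s\|\le h}\max_k\{G_k(x)+\langle\nabla G_k(x),s\rangle\}=\max_{w\in\mathcal W}\big\{w^\top G(x)-h\|\nabla G(x)w\|\big\}.$$
Every $w$ has gap above $b$ or gradient norm above $a$. The right side is therefore at most $\max_kG_k(x)-\min\{b,ah\}$, and $\min\{b,ah\}=ah$. The linearization error is at most $Lh^2/2\le ah/2$. ∎

**Proof of Lemma 6.** Let $w$ certify alignment, and put $v=\nabla G(x)w$. Let $s$ minimize
$$m(s)=\max_k\{G_k(x)+\langle\nabla G_k(x)-v,s\rangle\}+2L\|s\|^2 .$$
Strong convexity gives $m(s)\le m(0)-2L\|s\|^2$. Averaging with the weights $w$ gives $m(s)\ge m(0)-b+2L\|s\|^2$. Hence $L\|s\|^2\le b/4$.

By optimality, some $w'\in\mathcal W$ supported on the maximizing indices satisfies $\nabla G(x)w'=v-4Ls$. Therefore
$$\|\nabla G(x+s)w'\|\le a+5L\|s\|\le a+\tfrac52\sqrt{Lb}.$$
The same indices maximize $G_k(x)+\langle\nabla G_k(x),s\rangle$, which is within $L\|s\|^2/2$ of $G_k(x+s)$. So the gap of $w'$ at $x+s$ is at most $L\|s\|^2\le b/4$. ∎
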